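# Weisfeiler Lehman Test on Triangulations: Message Passing Determines Curvature and Hyperbolic Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

The Combinatorial Complex Weisfeiler-Lehman (CCWL) test passes unordered multisets of colors between cells. It is known to miss orientability and homology. We ask whether it determines any substantial invariant of three-dimensional spaces, and show that it determines hyperbolic volume. Suppose that a triangulation is geometric, meaning that its tetrahedra can be realized as hyperbolic ones that form a complete manifold with cusps or geodesic boundary. Then every triangulation that featureless CCWL fails to separate from it is also geometric, and is assembled from congruent tetrahedra. This holds even for pairs with no common cover. For bounded mean square edge length, $r$ rounds determine the volume per tetrahedron up to $O(1/r)$, whatever the size of the complex. We also prove that in every dimension $d$, given only edge lengths, $d+1$ rounds determine all simplex volumes and all cone angles.

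## 1. Introduction

The CCWL test (Anonymous, 2026) refines the colors of cells through boundary, co-boundary, lower and upper neighborhoods. It is set up for complexes with rank-adjacent incidences and no free faces. Appendix A.3 of that paper works out the neighborhoods of a tetrahedron and leaves three-dimensional complexes for later study. Gluing tetrahedra face to face gives the basic three-dimensional examples.

Equal color histograms do not force two complexes to be isomorphic, or even to have the same homology (Eitan et al., 2025). They do force equal cell counts, and hence equal Euler characteristics. We ask what else they force: **does CCWL determine the geometry carried by a complex of tetrahedra?**

There is a concrete obstacle. Geometric structures are governed by the sums of dihedral angles around edges. A dihedral angle belongs to a position of an edge inside a tetrahedron, and such a position is not a cell. When colors repeat, an edge is not told which position it occupies, nor the cyclic order of the tetrahedra around it. We show that the missing information cancels in the sum.

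**Contributions:**

- **(Curvature)** With edge lengths as initial colors, CCWL determines simplex volumes and cone angles in every dimension, in Euclidean, spherical and hyperbolic geometry (Theorem 4.2).
- **(Volume)** With no features, CCWL determines whether a three-dimensional triangulation is geometric. If it is, CCWL determines the shapes of its tetrahedra and its hyperbolic volume (Theorem 5.2). Common covers do not account for this (Proposition 5.5).
- **(Depth)** We give an explicit error bound for the volume after finitely many rounds (Theorem 5.3).

## 2. Related Works

**Expressive Power of Topological Networks.** CCWL extends the simplicial and cellular tests of Bodnar et al. (2021a;b). Its stable partition is that of color refinement on the ranked Hasse graph (Baris, 2026). The closest work on topological invariants is by Eitan et al. (2025), who show that complexes of equal size with a common cover cannot be separated. Ballester et al. (2025) and Schmidt et al. (2026) test models on triangulated manifolds. We know of no earlier result in which these tests recover a geometric structure from incidences alone.

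**Geometric Message Passing.** Eijkelboom et al. (2023) supply volumes and angles as precomputed features. Wang & Rieck (2026) study refinement on embedded complexes. Our inputs have no coordinates.

**Variational Methods and Reconstruction.** Finding hyperbolic structures by maximizing volume is the method of Casson and Rivin (Rivin, 1994). The flows of Luo (2005) and Feng et al. (2022) are local algorithms, but they read each tetrahedron with its six edges labeled. Averaging an optimal solution over color classes is an idea we take from Grohe et al. (2014). They refine the graph of variables and constraints, whereas our variables are not available to the test. Lemma 5.1 closes this gap. Lemma 4.1 adapts the reconstruction of the characteristic polynomial by Tutte (1979), following Kocay (1981) and Thatte (2005).

## 3. Preliminaries

**Definition 3.1 (Triangulation).** A *$d$-dimensional triangulation* consists of finitely many $d$-simplices whose facets are glued in pairs by affine bijections. No face may be identified with itself by a nontrivial permutation. The *cells* are the classes of identified faces, and $[\sigma:\tau]$ is the number of facets of $\sigma$ in the class $\tau$.

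This includes simplicial closed pseudomanifolds, which are combinatorial complexes with $[\sigma:\tau]\in\{0,1\}$. It also includes the ideal triangulations used in 3-manifold topology.

**Definition 3.2 (Refinement).** Initial colors are ranks, together with any stated features. With HASH injective, set
$$c^{(r+1)}(\sigma)=\mathrm{HASH}\big(c^{(r)}(\sigma),\,c^{(r)}_{\mathcal B}(\sigma),\,c^{(r)}_{\mathcal C}(\sigma)\big),$$
where the boundary and co-boundary multisets carry the multiplicities $[\cdot:\cdot]$. We write $X\equiv_r Y$ if the histograms of $c^{(r)}$ agree, and $X\equiv Y$ if they agree for all $r$.

The four-neighborhood rule refines this one in every round, so all our theorems hold for it too.

A *generalized tetrahedron* in the Klein model of $\mathbb H^3$ has its vertices on the sphere at infinity (*ideal*) or beyond it (*hyperideal*), and all its edges meet $\mathbb H^3$. Hyperideal vertices are cut off by their polar planes. After choosing a horosphere at each ideal vertex, the *length* of an edge is the signed distance between the planes or horospheres at its ends. A *corner* of a three-dimensional triangulation is a tetrahedron together with one of its six edges.

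**Definition 3.3 (Geometric Triangulation).** A three-dimensional triangulation $X$ is *geometric* if its tetrahedra can be realized as generalized tetrahedra with horospheres so that:

1. identified vertices have the same type;
2. identified edges have the same length;
3. the dihedral angles at the corners of each edge sum to $2\pi$.

The tetrahedra then form a complete hyperbolic manifold with cusps at the ideal vertices and geodesic boundary at the others. Its volume $\mathrm{Vol}(X)$ is a topological invariant of that manifold, by Mostow-Prasad rigidity. By Gauss-Bonnet, a vertex is ideal exactly when its link has Euler characteristic zero. We use three published facts.

- **(F1)** Generalized tetrahedra with a given set $I$ of ideal vertices are parametrized by their dihedral angles. These range over the convex set $A_I\subset(0,\pi)^6$ on which the three angles at a vertex sum to $\pi$ for vertices in $I$, and to less than $\pi$ for the others (Bao & Bonahon, 2002).
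- **(F2)** The volume $V$ is smooth and strictly concave on $A_I$. It satisfies Schläfli's formula $dV=-\frac12\sum_e\ell_e\,d\alpha_e$ for any choice of horospheres (Rivin, 1994; Schlenker, 2005).
- **(F3)** A triangulation with at least ten corners at every edge is geometric (Feng et al., 2022).

## 4. Weisfeiler Lehman and Curvature

Let $S$ be the vertex set of an edge-colored complete graph. Its *deck* $\delta(S)$ is $|S|$ if $|S|\le1$, the edge color if $|S|=2$, and the multiset $\{\!\{\delta(S\setminus u):u\in S\}\!\}$ otherwise. The color of a $k$-cell after $k-1$ rounds determines its deck.

Recovering the colored simplex from its deck in all dimensions would prove the graph reconstruction conjecture. The following weaker statement is enough for us.

**Lemma 4.1.** *Fix a real number $x$ and a real function $w$ of the edge colors. The determinant of the matrix with diagonal entries $x$ and off-diagonal entries $w(uv)$, for $u,v\in S$, depends only on $\delta(S)$.*

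For $\kappa\in\{0,1,-1\}$, a *$\kappa$-metric* assigns edge lengths that make every cell a nondegenerate simplex of constant curvature $\kappa$. The *cone angle* at a $(d-2)$-cell is the sum of the dihedral angles there. Subtracting it from $2\pi$ gives the Regge curvature.

**Theorem 4.2.** *Let $X,Y$ be triangulations of dimension $d\ge2$ with $\kappa$-metrics, and let the initial color of an edge determine its length. In $X\sqcup Y$:*

1. *two $k$-cells with the same color after $k-1$ rounds have the same volume ($k\ge1$);*
2. *two $(d-2)$-cells with the same color after $d+1$ rounds have the same cone angle.*

**Corollary 4.3.** *Let $X$ be a geodesic triangulation of a closed manifold of constant curvature $\kappa$, with edge lengths as features. Let $Y$ be a PL triangulation of a closed connected manifold with real edge features, and suppose $X\equiv_{d+1}Y$. Then these features are the edge lengths of a smooth metric of curvature $\kappa$ on $Y$, with the same total volume. If $X$ is the round sphere, so is $Y$.*

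The proofs are in Appendix A.

## 5. Weisfeiler Lehman and Hyperbolic Volume

From now on $d=3$, and there are no features. For a tetrahedron $t$, let $K_j(t)$ be its 1-skeleton $K_4$, with edges colored by $c^{(j)}$. The *$j$-role* of a corner is the isomorphism type of $K_j(t)$ with the corner's edge marked.

**Lemma 5.1.** *The color $c^{(j+2)}(t)$ determines $K_j(t)$ up to isomorphism. The color $c^{(j+4)}(e)$ of an edge determines the number of corners at $e$ with each $j$-role.*

**Theorem 5.2.** *Let $X,Y$ be three-dimensional triangulations with $X\equiv Y$. If $X$ is geometric, then so is $Y$, and their tetrahedra can be matched in congruent pairs. In particular, $\mathrm{Vol}(X)=\mathrm{Vol}(Y)$.*

By (F3), the hypothesis on $X$ holds whenever all its edges have degree at least ten. The next result bounds the depth needed for an approximation.

**Theorem 5.3.** *Let $X,Y$ be geometric triangulations with $N$ tetrahedra each. Suppose that in each, for some choice of horospheres, the mean of the squared edge length over all corners is at most $L^2$. If $X\equiv_{4m+4}Y$ with $m\ge1$, then*
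$$\frac{|\mathrm{Vol}(X)-\mathrm{Vol}(Y)|}{N}\le\frac{\sqrt3\,\pi L}{m}.$$

A *partially flat* triangulation of a cusped hyperbolic manifold is a decomposition into ideal tetrahedra that satisfies Definition 3.3, except that some tetrahedra may be flat. A flat tetrahedron has four distinct concyclic vertices and angles $0,0,\pi$ at each vertex. Every orientable cusped hyperbolic 3-manifold of finite volume has such a triangulation (Epstein & Penner, 1988; Petronio & Porti, 2000).

**Corollary 5.4.** *If two cusped hyperbolic 3-manifolds have different volumes, CCWL separates every partially flat triangulation of one from every partially flat triangulation of the other.*

Equal volumes would be automatic if $X$ and $Y$ had a common finite cover, but they need not have one.

**Proposition 5.5.** *For every $k\ge10$ there are geometric triangulations $X\equiv Y$ with $k$ tetrahedra and no common cover, even one branched over the vertices.*

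**Remark.** Theorem 5.2 cannot be strengthened to homeomorphism. The standard triangulations of the figure-eight knot complement and its sister each have one vertex, two edges of degree six, four triangles and two tetrahedra. The coloring by rank is stable on their union.

The proofs are in Appendix B.

## 6. Conclusion

On triangulations, multiset message passing retains the angle sums that govern constant-curvature geometry. In dimension three, concavity removes the need for features, and the test determines hyperbolic volume. We have not settled whether featureless CCWL determines the volume from arbitrary non-geometric triangulations. In particular, Theorem 5.2 does not cover closed manifolds, since the volume of a compact tetrahedron is not concave in its angles.

## A. Proofs for Section 4

***Proof for Lemma 4.1.*** Call a ring-valued function of $S$ a *deck function* if it depends only on $\delta(S)$. All rings here are commutative $\mathbb R$-algebras. Deck functions are closed under sums, products, and restriction to one value of $|S|$.

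Let $f$ be a deck function and put $f_k(S)=\sum_{A\subseteq S,\,|A|=k}f(A)$. For $|S|>k$ we have
$$(|S|-k)f_k(S)=\sum_{u\in S}f_k(S\setminus u),$$
so $f_k$ is a deck function by induction. Hence the transform $\zeta f(S)=\sum_{A\subseteq S}f(A)$ and its Möbius inverse preserve deck functions. So does the product
$$\zeta^{-1}(\zeta f\cdot\zeta g)(S)=\sum_{A\cup B=S}f(A)g(B).$$
Keeping only the terms with $|A|+|B|=|S|$ gives the same for the convolution $(f*g)(S)=\sum_{A\sqcup B=S}f(A)g(B)$. The power series $\exp_*$ and $\log_*$, which are finite sums on each $S$, therefore preserve deck functions.

Give a subgraph the product of its edge weights. Let $H_n(S)$ be the total weight of the Hamiltonian cycles of $S$ if $|S|=n$, and zero otherwise. We show by induction on $n\ge3$ that $H_n$ is a deck function.

The deck determines the multiset of edge colors, so $Z(S)=\prod_{e\subseteq S}(1+z\,w(e))$ is a deck function. Its logarithm $\log_*Z$ enumerates connected spanning subgraphs. For $|S|=n$, the coefficient of $z^n$ is $U_3+\dots+U_n$, where $U_k$ is the weight of the connected spanning subgraphs whose unique cycle has length $k$.

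For $k<n$, adjoin $\varepsilon$ with $\varepsilon^2=0$. The deck function $(1+\varepsilon\,\zeta H_k)Z$ enumerates sets of edges together with at most one $k$-cycle. Its $\log_*$ enumerates the connected spanning configurations. A $k$-cycle and $n-k$ further edges connect $S$ only if those edges lie off the cycle and create no other cycle. Thus the coefficient of $\varepsilon z^{n-k}$ is $U_k$. Subtracting these terms shows that $H_n=U_n$ is a deck function.

Finally, expand the determinant by cycle decompositions. It equals $\exp_*h$, where $h$ is $x$ on points, $-w^2$ on pairs, and $2(-1)^{n-1}H_n$ on sets of size $n\ge3$. ∎

***Proof of Theorem 4.2.*** Decks are taken with respect to edge lengths.

*Step 1: deformation to regular simplices.* For $s\in[0,1]$, replace each length $\ell$ by $\ell_s$, where
$$\ell_s^2=1-s+s\ell^2,\qquad \cos\ell_s=s\cos\ell,\qquad \cosh\ell_s=2^{1-s}(\cosh\ell)^s$$
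for $\kappa=0,1,-1$ respectively. Then $\ell_1=\ell$, and $\ell_0$ is constant. We claim that each $\ell_s$ is a $\kappa$-metric. For $\kappa=0,1$ this is convexity of the positive definite Gram matrices.

For $\kappa=-1$ and $s>0$, let $p_u$ be the vertices of a $k$-simplex in the Klein model. The matrix $C=(\cosh^s\ell_{uv})$ is diagonally congruent to the matrix with entries
$$(1-p_u\cdot p_v)^s=1-\sum_{i\ge1}a_i\,(p_u\cdot p_v)^i,\qquad a_i\ge0,\quad a_1=s.$$
This is negative definite on vectors with sum zero, because the $p_u$ are affinely independent. Hence $2^{1-s}C-(2^{1-s}-1)I$ has $k$ negative eigenvalues. It has unit diagonal and positive entries, so its signature is $(1,k)$ and it is the matrix $(\cosh\ell_{s,uv})$ of a hyperbolic simplex. This proves the claim.

Volumes and dihedral angles are real-analytic in $s$ on $[0,1]$. It therefore suffices to prove the asserted equalities for small $s$. For such $s$, every face $\sigma$ of a simplex contains its circumcenter $o_\sigma$ in its interior.

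*Step 2: circumradii.* For a face $\sigma$ of positive dimension, let $M$ be the matrix $(\ell_{s,uv}^2)$, $(\cos\ell_{s,uv})$ or $(\cosh\ell_{s,uv})$, with $\ell_{s,uu}=0$. Let $R$ be the circumradius and $J$ the all-ones matrix. Solving the linear equations for the circumcenter shows that
$$\mathbf 1^\top M^{-1}\mathbf 1=\frac{\det(M+J)}{\det M}-1$$
equals $1/(2R^2)$, $1/\cos^2R$ or $1/\cosh^2R$ respectively. By Lemma 4.1, $\delta(\sigma)$ determines $R$.

*Step 3: flags.* For faces $\sigma\subset\tau$, the point $o_\sigma$ is the orthogonal projection of $o_\tau$ onto $\sigma$. By the Pythagorean theorem in curvature $\kappa$, their distance is determined by the two circumradii.

The circumcenters subdivide a $k$-cell into one simplex for each complete flag of faces. The shape of that simplex is determined by the decks along the flag. The deck of the cell determines the multiset of these sequences of decks, which proves (1).

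Now consider faces $h\subset f\subset t$ of dimensions $d-2,d-1,d$. The triangle $o_ho_fo_t$ is perpendicular to $h$, and its angle at $o_h$ is a function $\beta(\delta(h),\delta(f),\delta(t))$. The dihedral angle of $t$ at $h$ is the sum of two such angles. So the cone angle at $h$ is
$$\sum_f[f:h]\sum_t[t:f]\;\beta(\delta(h),\delta(f),\delta(t)).$$
Given $\delta(h)$, the inner sum is determined by $c^{(d)}(f)$. The whole sum is thus determined by $c^{(d+1)}(h)$, which proves (2). ∎

***Proof for Corollary 4.3.*** Every simplex of $Y$ has the deck of a simplex of $X$. By Lemma 4.1, the deck determines the characteristic polynomial of the Gram matrix when $\kappa=\pm1$. When $\kappa=0$, it determines the Cayley-Menger determinants $\det M-\det(M+J)$ of all faces, with their dimensions. So the features define a $\kappa$-metric on $Y$.

By Theorem 4.2, the total volumes agree and all cone angles of $Y$ are $2\pi$. By induction on codimension, the link of each cell of codimension at least three is a smooth spherical manifold. It is simply connected, hence round. So the metric on $Y$ is smooth. A connected spherical manifold with the volume of $S^d$ is $S^d$. ∎

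## B. Proofs for Section 5

### B.1. Counting Roles

***Proof for Lemma 5.1.*** The *card* of a triangle is the multiset of the $c^{(j)}$-colors of its edges, written as a formal sum. The color $c^{(j+2)}(t)$ determines the four cards of $t$.

Choose one card $a_1+a_2+a_3$, and let $b_i$ be the color of the edge opposite $a_i$. The four cards count each edge twice, so $B=b_1+b_2+b_3$ is known. The other cards are $B+a_i-b_i$, so the multiset of differences $a_i-b_i$ is known. A nonzero difference determines the pair $(a_i,b_i)$, and the remaining colors on the chosen card have $b_i=a_i$. These three pairs determine $K=K_j(t)$, because every permutation of the edges of a triangle comes from a permutation of its vertices.

For the second claim, let $G=\mathrm{Aut}(K)$. A role $\rho$ in $K$ is a $G$-orbit of edges, all of one color $a$. We seek a real function $\beta$ on the four triangles such that
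$$\mathbf 1_\rho(e)=\beta(f)+\beta(f')\tag{1}$$
for each edge $e$ of color $a$, where $f,f'$ are the triangles containing $e$.

This linear system is solvable if $\sum_e y(e)\mathbf 1_\rho(e)=0$ for every $y$ that is supported on color $a$ and sums to zero on each triangle. Such a $y$ is constant on each of the three perfect matchings, and its three values sum to zero. Any two matchings in its support form a 4-cycle of color $a$. The transposition of two opposite vertices of this cycle lies in $G$ and exchanges the two matchings. So $\mathbf 1_\rho$ has the same sum on all matchings in the support of $y$, and the required sum vanishes.

Average a solution of (1) over $G$. Two triangles $uvx$ and $uvx'$ with equal cards are exchanged by an element of $G$, namely $(xx')$ or $(xx')(uv)$. So the averaged $\beta$ depends only on the card.

Sum (1) over the corners at an edge $e$ of color $a$. The number of corners with role $\rho$ is
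$$\sum_f[f:e]\sum_{t:\,K_j(t)\cong K}[t:f]\;\beta(\mathrm{card}\,f).$$
The inner sum is determined by $c^{(j+3)}(f)$, and the whole sum by $c^{(j+4)}(e)$. ∎

### B.2. Averaging Angles

***Proof of Theorem 5.3.*** *Step 1: vertex types.* The number of corners at $e$ is $\deg e=\sum_f[f:e]$. The link of a vertex $v$ has Euler characteristic $\sum_e[e:v](1-\deg e/6)$. So for $j\ge3$, the color $c^{(j)}(e)$ determines the number $n(e)$ of ideal ends of $e$. In a tetrahedron, a vertex $u$ is ideal exactly when $n(uv)+n(uw)-n(vw)=2$. Hence isomorphisms between the graphs $K_j(t)$ preserve vertex types. We assume $j\ge4$ from now on.

*Step 2: projections.* Consider real functions on corners, with the standard inner product. Let $E$, $Q_j$ and $P_j$ be the orthogonal projections that average over corners with the same edge, the same edge color $c^{(j)}$, and the same $j$-role, respectively. The ranges of $P_j$ and $Q_j$ increase with $j$, and $Q_jP_j=Q_jE=Q_j$.

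Let $\alpha,\ell$ be the angles and lengths of $X$, and let $\alpha',\ell'$ be those of $Y$. Put
$$g=P_j\alpha,\qquad u=E(g-\alpha).$$
By Lemma 5.1, $Eg$ depends only on the edge color $c^{(j+4)}$. So does $E\alpha=2\pi/\deg$. Therefore
$$u=Q_{j+4}(P_j\alpha-P_{j+4}\alpha),\qquad Q_ju=0.\tag{2}$$

*Step 3: transfer.* Write $\mathcal V(g)=\sum_tV(g|_t)$. The vector $g|_t$ is the mean of the vectors $\alpha|_{t'}$, transported along all isomorphisms $K_j(t')\to K_j(t)$ with $t'$ in $X$. By Step 1 and (F1), it lies in the same set $A_I$ as $\alpha|_t$. Concavity gives $\mathrm{Vol}(X)\le\mathcal V(g)$.

Suppose $X\equiv_{j+4}Y$. By Lemma 5.1, both complexes have the same number of tetrahedra of each type $K_j$. Define $g'$ on $Y$ as the same function of the role as $g$. Then $\mathcal V(g')=\mathcal V(g)$. By the same lemma, $u'=E(g'-\alpha')$ is the same function of $c^{(j+4)}$ as $u$. Equal histograms now give
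$$\|u'\|=\|u\|,\qquad u'=(Q_{j+4}-Q_j)u'.$$

By (F2), a tetrahedron with angles $\gamma\in A_I$ and lengths $\lambda$ satisfies
$$V(\eta)\le V(\gamma)-\tfrac12\langle\lambda,\eta-\gamma\rangle\quad\text{for all }\eta\in A_I,\tag{3}$$
with equality only for $\eta=\gamma$. Summing (3) over $Y$ and using $E\ell'=\ell'$, we obtain
$$\mathrm{Vol}(X)\le\mathcal V(g')\le\mathrm{Vol}(Y)-\tfrac12\langle\ell',u'\rangle.\tag{4}$$

*Step 4: summation.* By (2) and (4),
$$\mathrm{Vol}(X)-\mathrm{Vol}(Y)\le\tfrac12\,\|(Q_{j+4}-Q_j)\ell'\|\;\|(P_{j+4}-P_j)\alpha\|.$$
Sum this over $j=4,8,\dots,4m$. The increments within each family of projections are mutually orthogonal, so Cauchy-Schwarz gives
$$m\,(\mathrm{Vol}(X)-\mathrm{Vol}(Y))\le\tfrac12\|\ell'\|\,\|\alpha\|.$$
Here $\|\ell'\|^2\le6NL^2$. The angles of a tetrahedron are at most $\pi$ and sum to at most $2\pi$, so $\|\alpha\|^2\le2\pi^2N$. Exchanging $X$ and $Y$ completes the proof. ∎

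***Proof of Theorem 5.2.*** Choose $j\ge4$ such that $c^{(j)}$ is stable on $X\sqcup Y$, and keep the notation above for $X$. Then $Q_{j+4}=Q_j$, so (2) gives $u=0$. Apply (4) with $X$ in place of $Y$. Equality holds throughout, so the equality case of (3) gives $P_j\alpha=\alpha$. Thus the angles of $X$ depend only on roles.

We next make the lengths depend only on colors. Moving a horosphere adds a constant to the three lengths at its vertex. So the possible length vectors of a fixed generalized tetrahedron form an affine space. All the transported vectors $\ell|_{t'}$ belong to tetrahedra with angles $\alpha|_t$. Their mean $(P_j\ell)|_t$ is therefore a possible length vector for $t$.

By Lemma 5.1, all edges of a color $a$ have equally many corners of any given role. Hence the value of $P_j\ell$ at a corner of edge color $a$ is the mean $\bar\ell(a)$ of $\ell$ over the edges of that color.

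Give each corner of $Y$ the angle that its role has in $X$, and each edge of color $a$ the length $\bar\ell(a)$. Every tetrahedron of $Y$ is then a copy, with horospheres, of a tetrahedron of $X$. Vertex types agree by Step 1, and lengths agree by construction. By Lemma 5.1, the angle sum at an edge of $Y$ equals that at an edge of $X$ with the same color, which is $2\pi$. So $Y$ is geometric. Each type of tetrahedron occurs equally often in $X$ and $Y$, which gives the matching. ∎

***Proof for Corollary 5.4.*** The volume of an ideal tetrahedron extends to a continuous concave function on the closure of $A_I$. A flat tetrahedron with horospheres is a limit of nonflat ones, with convergent angles and lengths. So the inequality (3) persists when $\gamma$ is flat and $\eta$ lies in the closure.

The proof of Theorem 5.3 does not use the equality case, so it applies to partially flat triangulations. If $X\equiv Y$, let $m\to\infty$. ∎

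### B.3. A Pair Without a Common Cover

***Proof for Proposition 5.5.*** We modify a gluing of the kind studied by Paoluzzi & Zimmermann (1996). Take a bipyramid with poles $v_+,v_-$ and equator $x_i$, $i\in\mathbb Z/k$, cut into $k$ tetrahedra around its axis. Write $p_i=v_+x_i$, $q_i=v_-x_i$ and $e_i=x_ix_{i+1}$. Form $X$ by gluing the outer triangles according to the edge correspondences
$$(p_i,e_i,p_{i+1})\mapsto(e_{i-1},q_i,q_{i-1}).$$
Form $Y$ in the same way, except that $(p_1,e_1,p_2)\mapsto(q_0,e_0,q_1)$. All gluings reverse the boundary orientation, so no edge is identified with its reverse.

In $X$, the outer edges form a single cycle $\dots,e_i,q_i,p_{i+2},e_{i+1},\dots$. In $Y$, the segment $p_1,e_0,q_0,p_2,e_1,q_1$ is replaced by $p_1,q_0,e_0,e_1,p_2,q_1$. So each complex has two edges: the axis, of degree $k$, and an edge $a$ of degree $5k$. An outer triangle has all three sides equal to $a$, which forces a single vertex. All the numbers $[\sigma:\tau]$ agree, so $X\equiv Y$. Both are geometric by (F3).

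The outer triangles are those with no edge of degree $k$. Around $a$, three of them occur consecutively in $Y$, at $e_0,e_1$. At most two occur consecutively in $X$. A cover that is unbranched along edges preserves edge degrees and these cyclic patterns, so there is no common cover. ∎
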